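\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of Pixel-wise Smoothing Certification\\
against Camera Motion Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pixel-wise smoothing certifies an image classifier against a range of one-axis camera motions from finitely many rendered frames. The existing proof bounds a worst-case projection error and passes the bound to the general theory of transformation-specific smoothing. We give a direct proof in three short paragraphs that cites no outside result. A view between two consecutive frames forms a right angle with them, and a misclassified view is at least one certified radius away from each, so the certificate follows from Pythagoras' theorem. The argument proves more: the partition may be non-uniform, and each pair of consecutive frames is compared only with its own two radii. We make explicit two conventions on visibility intervals that the original proof uses tacitly, and show that the theorem is false without either. The Lipschitz and one-frame variants follow in two lines each. The latter holds for some finite constant, but fails with the closed-form constant originally proposed.
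\end{abstract}

\section{INTRODUCTION}

A small movement of the camera can change the prediction of a visual perception model. Testing alone cannot exclude this, since the poses form a continuum and the rendered image depends discontinuously on the pose.

Randomized smoothing gives guarantees against $\ell_2$-bounded perturbations \citep{cohen}, and has been extended to image transformations \citep{fischer,tss} and to camera motion \citep{cms}. The pixel-wise smoothing (PwS) method of \citet{pws} renders frames $x_1,\dots,x_N$ along a fine partition of the motion range and computes a certified $\ell_2$ radius $R_i$ at each. Their main theorem, Theorem~4.5, says that the smoothed prediction is constant on the whole range if
\begin{equation}\label{eq:global}
\max_{1\le i<N}\sqrt{\tfrac12\|x_i-x_{i+1}\|^2}<\min_{1\le i\le N}R_i .
\end{equation}
However, the proof is indirect. It bounds the largest distance from a view to its nearest frame through a chain of max--min inequalities, and then invokes the certification theory of differentially resolvable transformations \citep{tss}.

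We argue instead from a single misclassified view $z$, taken between the frames $x_i$ and $x_{i+1}$. A Gaussian inequality gives $R_j\le\|x_j-z\|$ for both frames. Each pixel of $z$ agrees with one of the two, so $x_i-z$ and $x_{i+1}-z$ are orthogonal. Hence
\[
R_i^2+R_{i+1}^2\le\|x_i-z\|^2+\|x_{i+1}-z\|^2=\|x_i-x_{i+1}\|^2,
\]
which contradicts \eqref{eq:global}. The contributions are as follows.
\begin{itemize}
\item We prove the PwS theorem from first principles, including the Gaussian inequality. The entire proof is Appendix~\ref{app:main}.
\item With no extra step, the proof allows non-uniform partitions and weakens \eqref{eq:global} to $\|x_i-x_{i+1}\|^2<R_i^2+R_{i+1}^2$ for each $i$. The two variants of PwS follow without their monotonicity assumption.
\item Scenes with at most four points show that our conventions cannot be dropped, that the constant in the certificate is optimal, and that the one-frame variant fails with its closed-form constant.
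\end{itemize}

\section{RELATED WORK}

\textbf{Proofs of the Gaussian Certificate.}
\citet{cohen} obtain the certified radius from the lemma of \citet{np}. \citet[Lemma~2]{salman} give a more concise proof, which bounds the gradient of the Gaussian quantile of a smoothed score; see also \citet{macer}. Our Lemma~\ref{lem:shift} is this known result, and for indicator functions it is the shift inequality of \citet{kuelbs}. We prove it by using once, directly, the pointwise inequality behind the Neyman--Pearson lemma. This device is classical, and related computations appear in differential privacy \citep{balle} and in divergence-based certification \citep{dvijotham}.

\medskip\noindent
\textbf{Certification from Finitely Many Frames.}
Covering a family of transformed inputs by certified balls around finitely many samples is the approach of \citet{tss}, which \citet{pws} apply to camera motion. The observation that each pixel agrees with a neighboring frame is due to \citet{pws}, and the identity in our Lemma~\ref{lem:angle} occurs coordinate by coordinate inside their estimate. \citet{cullen} combine certified balls of different radii to enlarge an $\ell_2$ certificate. \citet{durand} verify camera motion deterministically for planar scenes.

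We know of no other proof of the PwS theorem. The shortest one we can assemble from the literature keeps the estimate of \citet{pws} and replaces the framework of \citet{tss} by the lemma of \citet{salman}. Table~\ref{tab:compare} compares both routes with ours. Our ingredients are not new, and the simplification lies in the steps that turn out to be unnecessary.

\begin{table}[ht]
\centering\small
\caption{Steps of each proof when its cited results are unfolded}
\label{tab:compare}
\medskip
\begin{tabular}{@{}p{0.19\textwidth}p{0.33\textwidth}p{0.40\textwidth}@{}}
\toprule
Proof & Geometric part & Gaussian part\\
\midrule
Original & covering lemma, global projection error, max--min estimate by averaging & general Neyman--Pearson certificate, differential resolvability, Gaussian special case\\[3pt]
Original with \citet{salman} & the same & differentiation under the integral, extremal problem for the gradient, truncated Gaussian moment\\[3pt]
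This paper & two vectors have disjoint supports & one pointwise inequality, integrated\\
\bottomrule
\end{tabular}
\end{table}

\section{BACKGROUND AND PROBLEM FORMULATION}

\subsection{3D-2D Projective Transformation}

We use the model of \citet{pws}. The camera translates along one axis or rotates about one axis, and its pose is a number $\alpha$ in a compact interval $\cS\ni0$. Its intrinsic matrix is $\mathbf K$, and its rotation and translation at pose $\alpha$ are $\mathbf R_\alpha$ and $\mathbf t_\alpha$. The scene is a point cloud $\PP\subset\R^3$ in front of the camera, with colors $V_P\in[0,1]^K$.

\begin{definition}[Pixel-wise projection]
The depth $D(P,\alpha)>0$ and position $\rho(P,\alpha)\in\R^2$ of a point $P$ are determined by
\[
D(P,\alpha)\,[\rho(P,\alpha),1]^\top=\mathbf K\mathbf R_\alpha^{-1}(P-\mathbf t_\alpha).
\]
At pose $\alpha$, pixel $(r,s)$ \emph{displays} the point of least depth among those with $\lfloor\rho(P,\alpha)\rfloor=(r,s)$. As in the original model, this point is taken to exist and be unique. The \emph{view} $O(V,\alpha)\in\R^d$ lists the colors of the displayed points over a fixed finite set of pixels.
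\end{definition}

Throughout, $\|\cdot\|$ is the Euclidean norm over all pixels and channels, and $\Phi$ is the standard normal distribution function.

\subsection{Threat Model and Certification Goal}

The adversary chooses any pose in $\cS$. The certifier chooses a partition $\min\cS=\alpha_1<\dots<\alpha_N=\max\cS$ and evaluates its classifier only at the \emph{frames} $x_i=O(V,\alpha_i)$. The goal is to conclude that every view $O(V,\alpha)$ with $\alpha\in\cS$ receives the same label $y_A$.

\section{PIXEL-WISE SMOOTHING CERTIFICATION BY ORTHOGONALITY}

\subsection{Pixel-wise Smoothed Classifier}

\begin{definition}[Smoothed classifier and certified radii]\label{def:smooth}
Let $p(y\mid\cdot):\R^d\to[0,1]$ be a measurable score for each of finitely many labels $y$, and let $\varepsilon\sim\mathcal N(0,\sigma^2 I_d)$. The smoothed classifier returns the label that maximizes $q_y(x)=\mathbb E\,p(y\mid x+\varepsilon)$. Given bounds
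\[
q_{y_A}(x_i)\ge p_A^{(i)}\ge p_B^{(i)}\ge\max_{y\ne y_A}q_y(x_i)\qquad(1\le i\le N),
\]
the \emph{certified radii} are
\[
R_i=\frac\sigma2\Big(\Phi^{-1}\big(p_A^{(i)}\big)-\Phi^{-1}\big(p_B^{(i)}\big)\Big)\in[0,\infty].
\]
Here $p_A^{(i)}>0$ and $p_B^{(i)}<1$, as otherwise the difference is undefined.
\end{definition}

The following lemma limits how far a smoothed score can move. It is proved in Appendix~\ref{app:shift}.

\begin{lemma}[Gaussian shift]\label{lem:shift}
Let $f:\R^d\to[0,1]$ be measurable and $F(x)=\mathbb E f(x+\varepsilon)$. If $F(z)=\Phi(t)$ with $t\in\R$, and $\|w-z\|=\sigma m$, then $\Phi(t-m)\le F(w)\le\Phi(t+m)$.
\end{lemma}

\subsection{PwS: Certification with the Entire Point Cloud}

The partition must be fine enough that no point appears and disappears at a pixel between two frames.

\begin{definition}[Consistent intervals and admissible partitions]\label{def:interval}
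Let $\U_{P,r,s}$ be the set of poses in $\cS$ at which pixel $(r,s)$ displays $P$. The connected components of the nonempty sets $\U_{P,r,s}$ are the \emph{consistent intervals}, and $\Delta$ is the infimum of their lengths. A partition is \emph{admissible} if $\alpha_{i+1}-\alpha_i\le\Delta$ for all $i$ and, in case of equality, the open interval $(\alpha_i,\alpha_{i+1})$ is not itself a consistent interval.
\end{definition}

\begin{lemma}[Right angle at an intermediate view]\label{lem:angle}
For an admissible partition, every view $z=O(V,\alpha)$ with $\alpha\in[\alpha_i,\alpha_{i+1}]$ satisfies
\[
\|x_i-z\|^2+\|x_{i+1}-z\|^2=\|x_i-x_{i+1}\|^2 .
\]
\end{lemma}

Applying both lemmas at a misclassified view gives the main theorem. The proofs are in Appendices~\ref{app:angle} and~\ref{app:thm}.

\begin{theorem}[Certification with admissible partitions]\label{thm:main}
Take an admissible partition and radii $R_i$ as in Definition~\ref{def:smooth}. If
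\begin{equation}\label{eq:local}
\|x_i-x_{i+1}\|^2<R_i^2+R_{i+1}^2\qquad(1\le i<N),
\end{equation}
and in particular if \eqref{eq:global} holds, then $q_{y_A}(O(V,\alpha))>q_y(O(V,\alpha))$ for all $\alpha\in\cS$ and all $y\ne y_A$.
\end{theorem}

\begin{remark}[Relation to the original statement]\label{rem:original}
Theorem~4.5 of \citet{pws} assumes \eqref{eq:global} and a uniform step
\begin{equation}\label{eq:step}
\Delta_\alpha\le\min_{r,s}\min_{P}\big(\sup\U_{P,r,s}-\inf\U_{P,r,s}\big).
\end{equation}
They treat the sets $\U_{P,r,s}$ as intervals, and then the right side is our $\Delta$. The proof of their Lemma~4.4 infers that such a set, if it meets a window but misses both ends, is strictly shorter than the window. This inference uses two conventions: the set is an interval, and it is not the open window itself. Under these conventions, their theorem is a special case of Theorem~\ref{thm:main}. Without either one it is false (Examples~\ref{ex:split} and~\ref{ex:open}). By passing to components, Theorem~\ref{thm:main} also covers scenes in which occlusion disconnects the sets.
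\end{remark}

\subsection{PwS-L: Certification with Lipschitz-approximated Partitions}

The two variants change only the bound on the step. For both, we follow \citet{pws} in taking the sets $\U_{P,r,s}$ to be intervals, and minima range over the nonempty ones. Put
\[
W_{P,r,s}=\|\rho(P,\sup\U_{P,r,s})-\rho(P,\inf\U_{P,r,s})\|_\infty,
\qquad
L_P=\max_{\alpha\in\cS}\|\partial_\alpha\rho(P,\alpha)\|_\infty .
\]
The next statement is their Theorem~4.7 without the assumption that $\rho$ is monotonic. It is proved in Appendix~\ref{app:L}.

\begin{corollary}[Certification with approximated partitions]\label{cor:L}
Theorem~\ref{thm:main} remains true if $\Delta$ is replaced, in the definition of admissibility, by $\Delta_L=\min_{r,s}\min_P W_{P,r,s}/L_P$, whenever these quotients are defined.
\end{corollary}

\subsection{PwS-OF: Certification with a One-Frame Point Cloud}

\begin{definition}[One-frame bound]
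Let $\PP_1$ be the set of points displayed at pose $0$. The scene is \emph{$\delta$-convex}, where $\delta>0$, if for each $P\in\PP\setminus\PP_1$ and $\alpha\in\cS$ some $P'\in\PP_1$ satisfies $\|\rho(P,\alpha)-\rho(P',\alpha)\|_\infty\le\delta$ and $D(P',\alpha)\le D(P,\alpha)$. For $C\ge0$, put
\[
\Delta_{OF}(C)=\frac{\min_{r,s}\min_{P\in\PP_1}W_{P,r,s}-2\delta}{\max_{P\in\PP_1}L_P+C}.
\]
\end{definition}

Lemma~4.9 and Theorem~4.10 of \citet{pws} assert that, for some finite $C$, this quantity is at most $\Delta$ and is therefore a valid step. A positive step can arise in this way only if $\Delta>0$. Appendix~\ref{app:OF} proves the assertion without their analysis of the six axes.

\begin{corollary}[Certification with the one-frame bound]\label{cor:OF}
If $\Delta>0$, there is a finite $C\ge0$ with $\Delta_{OF}(C)<\Delta$. Theorem~\ref{thm:main} then applies to every partition with steps at most $\Delta_{OF}(C)$.
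\end{corollary}

Our $C$ depends on the entire cloud. \citet[Lemma~D.2]{pws} also propose closed-form values computed from $\PP_1$ and $\delta$. We do not prove that stronger claim, because Example~\ref{ex:of} refutes it.

\section{EXAMPLES}

This section answers two questions. Can the conventions of Remark~\ref{rem:original} be dropped? Can the constants be improved? Nothing here is used in the proofs.

\subsection{Setup}

\textbf{Classifier.}
Images have one channel, with black equal to $0$ and white equal to $1$. Except in Example~\ref{ex:sharp}, there is one pixel, and the scores of $y_A$ and $y_B$ are the indicators of $(-\infty,\frac12]$ and $(\frac12,\infty)$. If all frames are black, we may take $R_i=\frac12$, and \eqref{eq:global} holds with left side $0$. A white view receives the label $y_B$. It therefore suffices to find black frames with a white view between them.

\medskip\noindent
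\textbf{Scenes.}
We take $\mathbf K=I$. Except in Example~\ref{ex:open}, the camera translates along the $x$-axis, $\cS=[-12,12]$, and the partition consists of the multiples of $4$. For $a<b$, the point $P(a,b)=(b,0,b-a)$ has depth $b-a$ and position $\big(\frac{b-\alpha}{b-a},0\big)$. It falls in pixel $(0,0)$ exactly when $\alpha\in(a,b]$.

\subsection{Necessity of the Two Conventions}

\begin{example}[A disconnected set]\label{ex:split}
Take black points $P(-13,-6)$, $P(-5,5)$, $P(6,13)$ and a white point $P(-13,13)$. They are displayed on $[-12,-6]$, $(-5,5]$, $(6,12]$ and $(-6,-5]\cup(5,6]$, respectively. The right side of \eqref{eq:step} is $6$, so \eqref{eq:step} holds strictly. All frames are black, but the view at $\alpha=6$ is white.
\end{example}

\begin{example}[An open interval between two frames]\label{ex:open}
Translate along the $z$-axis, so that $(X,Y,Z)$ has position $(X,Y)/(Z-\alpha)$. Partition $\cS=[-2,2]$ by the integers and use the pixel $(1,-2)$. The points $(5,-6,3)$, $(4,-3,3)$, $(3,-4,4)$ fall in it exactly on $[-2,0]$, $(0,1)$, $[1,2]$, respectively. These are intervals, and \eqref{eq:step} holds with equality. If only the second point is white and the others are black, then all frames are black but the view at $\alpha=\frac12$ is white.
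\end{example}

\subsection{Sharpness of the Constants}

\begin{example}[The one-frame constant must depend on hidden points]\label{ex:of}
Take black points $P_1=P(-14,10)$ and $P(-14,12)$, and a white point $P(-14,10+\eta)$ with $0<\eta<2$. Then $\PP_1=\{P_1\}$, and $P_1$ has the least depth. The horizontal position of $P(-14,b)$ is $1-\frac{\alpha+14}{b+14}$, so the scene is $\delta$-convex with least value $\delta=26\big(\frac1{24}-\frac1{26}\big)=\frac1{12}$. The point $P_1$ is displayed on $[-12,10]$, which gives $W_{P_1,0,0}=\frac{22}{24}$, and $L_{P_1}=\frac1{24}$.

The closed-form constant of \citet{pws} for this axis is $C=0$, and $\Delta_{OF}(0)=18$ permits our step of $4$. Yet the view is white exactly on $(10,10+\eta]$, which contains no partition point. For small $\eta$ this interval avoids any given finite partition, while $\PP_1$ and $\delta$ do not change. Thus no partition chosen from $\PP_1$ and $\delta$ alone makes \eqref{eq:global} a valid certificate here.
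\end{example}

\begin{example}[The constant in the certificate is optimal]\label{ex:sharp}
Add the pixel $(0,1)$, in which $Q(a,b)=(b,b-a,b-a)$ falls exactly when $\alpha\in(a,b]$. Take white points $P(-13,1)$, $Q(2,13)$ and black points $P(1,13)$, $Q(-13,2)$. Then $\Delta=10$, each frame is $(1,0)$ or $(0,1)$, and the view at $\alpha=2$ is $(0,0)$.

Let $\sigma<1$, and let the scores of $y_B$ and $y_A$ be the indicators of $(-\infty,\sigma]^2$ and its complement. We may take $p_B^{(i)}=1-p_A^{(i)}=\Phi(1-1/\sigma)$, so $R_i=1-\sigma$. The view $(0,0)$ is misclassified, because $q_{y_B}(0,0)=\Phi(1)^2>\frac12$. Since $\|x_i-x_{i+1}\|^2\le2$ and $R_i\to1$ as $\sigma\to0$, the right side of neither \eqref{eq:global} nor \eqref{eq:local} can be multiplied by a constant greater than $1$.
\end{example}

\section{CONCLUSION AND LIMITATIONS}

The PwS certificate follows from the Gaussian shift inequality and Pythagoras' theorem. Arguing at a misclassified view removes the global projection error and the theory of resolvable transformations from the proof, and gives a local condition with an optimal constant.

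As in the original theorem, we assume rasterization with z-buffering and valid bounds on the scores at all frames. If those bounds are estimated by sampling, the conclusion holds on the event that all are correct. We have not measured how much certified accuracy \eqref{eq:local} gains over \eqref{eq:global}. Finally, Corollary~\ref{cor:OF} is only an existence statement: by Example~\ref{ex:of}, choosing the partition from one frame requires more than $\delta$-convexity.

\appendix

\section{Proofs in Certification with the Entire Point Cloud (PwS)}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:shift}: Gaussian shift}\label{app:shift}

\begin{proof}
After translating, rotating and scaling, we may assume $z=0$, $\sigma=1$ and $w=(m,0,\dots,0)$. Let $\gamma$ be the standard Gaussian density. The ratio $\gamma(\xi-w)/\gamma(\xi)=e^{m\xi_1-m^2/2}$ is nondecreasing in $\xi_1$; let $c$ be its value at $\xi_1=-t$. Then $\nu(\xi)=\gamma(\xi-w)-c\gamma(\xi)$ is nonnegative where $\xi_1\ge-t$ and nonpositive elsewhere. Since $0\le f\le1$,
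\[
F(w)-cF(0)=\int f\nu\le\int_{\xi_1\ge-t}\nu=\Phi(t+m)-c\,\Phi(t).
\]
As $F(0)=\Phi(t)$, this is the upper bound. Applying it to $1-f$ and $-t$ gives the lower bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:angle}: Right angle at an intermediate view}\label{app:angle}

\begin{proof}
At each pixel, the consistent interval containing $\alpha$ also contains $\alpha_i$ or $\alpha_{i+1}$. Otherwise it would be a subinterval of $(\alpha_i,\alpha_{i+1})$ of full length, hence equal to it, which admissibility excludes. So at each pixel one of $x_i-z$ and $x_{i+1}-z$ vanishes. The two vectors are therefore orthogonal, and the identity is Pythagoras' theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Certification with admissible partitions}\label{app:thm}

\begin{proof}
Suppose $q_{y_A}(z)\le q_y(z)$ for some $y\ne y_A$ and some $z=O(V,\alpha)$ with $\alpha\in[\alpha_i,\alpha_{i+1}]$. Gaussian densities are everywhere positive, so the inequalities $q_{y_A}>0$ and $q_y<1$ pass from $x_i$ to $z$. Thus $q_{y_A}(z)=\Phi(t)$ and $q_y(z)=\Phi(t')$ for real numbers $t\le t'$. For $j\in\{i,i+1\}$, Lemma~\ref{lem:shift} gives
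\[
\Phi^{-1}\big(p_A^{(j)}\big)\le t+\|x_j-z\|/\sigma,
\qquad
\Phi^{-1}\big(p_B^{(j)}\big)\ge t'-\|x_j-z\|/\sigma,
\]
so $0\le R_j\le\|x_j-z\|$. Squaring, adding and using Lemma~\ref{lem:angle}, we get $R_i^2+R_{i+1}^2\le\|x_i-x_{i+1}\|^2$, contrary to \eqref{eq:local}. Finally, \eqref{eq:global} implies \eqref{eq:local}, because $2\min_jR_j^2\le R_i^2+R_{i+1}^2$.
\end{proof}

\section{Proof in Certification with Lipschitz-approximated Partitions (PwS-L)}\label{app:L}

\begin{proof}[Proof of Corollary~\ref{cor:L}]
The mean value theorem, applied to each coordinate of $\rho(P,\cdot)$, gives $W_{P,r,s}\le L_P(\sup\U_{P,r,s}-\inf\U_{P,r,s})$. Hence $\Delta_L\le\Delta$, and a partition admissible for $\Delta_L$ is admissible for $\Delta$.
\end{proof}

\section{Proof in Certification with a One-Frame Point Cloud (PwS-OF)}\label{app:OF}

\begin{proof}[Proof of Corollary~\ref{cor:OF}]
By continuity, both positions in the definition of $W_{P,r,s}$ lie in the closed unit square of pixel $(r,s)$, so $W_{P,r,s}-2\delta<1$. With $C=1/\Delta$ we obtain $\Delta_{OF}(C)<1/C=\Delta$, and every partition with steps smaller than $\Delta$ is admissible.
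\end{proof}

\end{document}
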